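# FINDING THE NEAREST POINT IN A SUM OF MANY POLYTOPES

Claude

*Autonomous unpublished manuscript*

The point nearest the origin is sought in a sum of $k$ polytopes in $n$-space, each of which can be consulted only by minimizing a linear function over it. Cutting-plane methods reach accuracy $\varepsilon$ with about $kn\log(1/\varepsilon)$ such calls. We give a randomized algorithm which, apart from logarithmic factors, uses $k\sqrt n\log(1/\varepsilon)$ calls plus a number polynomial in $n$ and $\log(1/\varepsilon)$ alone. It approximates the point and the best separating hyperplane, but does not supply barycentric weights. The same bound holds for minimizing any sum of $k$ Lipschitz convex functions over a ball by subgradient calls. The exponent $\frac12$ is shown to be best possible when $\varepsilon$ is below a fixed inverse power of $kn$ and $k\log(1/\varepsilon)$ is at most exponential in a small power of $n$.

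## 1. Introduction

Let $P^1,\ldots,P^k$ be finite sets in the unit ball of $\mathbb R^n$, $n\ge2$, and let

$$P=(P^1+\cdots+P^k)/k. \tag{1.1}$$

We want $\operatorname{Nr}P$, the point of least Euclidean norm in the convex hull of $P$. A *call* names an index $i$ and a vector $y$, and obtains a point of $P^i$ minimizing $y^{\mathrm T}x$. A *round* consists of $k$ calls, one to each summand, with the same $y$.

Wolfe [24, Section 4, Note 8] pointed out that his nearest-point algorithm can handle a sum without forming it, at the cost of a round per major cycle. In his Section 7 he observed that looking through the data dominates the work on large problems. He suggested examining only portions of the data, or solving the problem completely on small subsets, and left open how this should be done. We ask how much such devices can save on (1.1).

The dual of the problem is an instance of

$$F^*=\operatorname*{Min}_{y\in Y}F(y),\qquad F=\frac1k\sum_{i=1}^k f_i. \tag{1.2}$$

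Here each $f_i$ is convex and 1-Lipschitz on $\mathbb R^n$, and $Y$ is a known convex body lying between the balls of radii $1/n$ and $1$ about the origin. A call returns the value and a subgradient of one $f_i$ at one point. This is also the form of the dual in Dantzig–Wolfe decomposition [8] with $k$ blocks and $n$ linking constraints, and of two-stage stochastic programming with $k$ scenarios. Throughout, $0<\varepsilon\le\frac13$ and $L=\ln(1/\varepsilon)$.

For a single function and high accuracy, order $nL$ calls are necessary and sufficient [20]. Treating $F$ as a single function therefore takes order $nL$ rounds. When the summands are many, far fewer will do.

**Theorem 1.1 (Sufficiency).** *There is a randomized algorithm which, with probability at least $\frac23$, finds $y\in Y$ with $F(y)\le F^*+\varepsilon$. It uses*

$$O\big(\sqrt n\,L\,\ln n\,\ln(knL)\big)$$

*rounds and $k^{2/3}\operatorname{poly}(n,L,\ln k)$ further calls. Its total number of calls is thus*

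$$O\big(k\sqrt n\,L\,\ln n\,\ln(knL)\big)+\operatorname{poly}(n,L).$$

*The same bounds hold for finding a point within $\varepsilon$ of $\operatorname{Nr}P$.*

**Theorem 1.2 (Necessity).** *For every $\eta>0$ there are $c>0$ and $n_0$ with the following property. Suppose that*

$$n\ge n_0,\qquad k\ge4,\qquad \varepsilon\le(100kn)^{-30},\qquad kL\le\exp(n^c).$$

*Then every randomized algorithm which estimates $|\operatorname{Nr}P|$ within $\varepsilon$, with probability at least $\frac23$ on every instance, makes at least $k\,n^{1/2-\eta}L$ calls on some instance. Its storage and computation are unrestricted.*

So when $k$ exceeds a suitable polynomial in $n$ and $L$, $\ln k=n^{o(1)}$, and $\varepsilon\le(100kn)^{-30}$, the complexity of both problems is $k\,n^{1/2+o(1)}L$ calls.

The best earlier high-accuracy bound we know for general summands has order $knL$. Dong et al. [9] replace $kn$ by the sum of the numbers of variables on which the summands depend, which gives no gain when each uses all the variables. Dimension-free bounds for sums [25] and maxima [5] involve powers of $1/\varepsilon$. Clarkson's sampling method [7, 2] treats intersections of constraints in order $n$ rounds. Order $\sqrt n$ passes are known for linear programs whose inequalities are listed explicitly [14, 16]. Simulated annealing [12, 1] has order $\sqrt n$ stages, but evaluates the whole function polynomially many times in each.

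Our algorithm borrows Clarkson's idea that a solution fitting a sample has few exceptions, the subtraction of tangents used in variance reduction [11], and sampling within a trust region [5]. It follows a proximal central path [23] for the entropic barrier [4], estimated by sampling as in [1, 3]. The new point is that a barrier built from a sample of the summands also provides a cheap test of all the others.

Section 2 collects the tools. The algorithm is described geometrically in Section 3 and algebraically in Section 4, and Sections 5 and 6 prove Theorem 1.1. Sections 7 and 8 prove Theorem 1.2. Section 9 gives some extensions.

## 2. Preliminaries

For (1.1), take $Y$ to be the unit ball and $f_i(y)=-\operatorname{Min}\{y^{\mathrm T}x:x\in P^i\}$. Write $X=\operatorname{Nr}P$ and $d=|X|$. By duality [24, Section 2], $F^*=-d$. If $F(y)\le F^*+\varepsilon'$, then $y^{\mathrm T}x\ge d-\varepsilon'$ on $P$, so $y$ gives a nearly best separating hyperplane when $d>\varepsilon'$. Moreover

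$$|dy-X|^2\le2d^2-2d\,y^{\mathrm T}X\le2\varepsilon'.$$

With $\varepsilon'=\varepsilon^2/8$, the point $\operatorname{Max}\{-F(y),0\}\,y$ is within $\varepsilon$ of $X$. It therefore suffices to treat (1.2). We fix a minimizer $y^*$.

Let $K$ be a convex body. For $v\in\mathbb R^n$, let $\mu_v$ be the probability distribution on $K$ with density proportional to $\exp(v^{\mathrm T}x)$. Denote its mean by $y(v)$ and its covariance by $\Sigma(v)$. The *entropic barrier* $\Phi$ is the convex conjugate of $v\mapsto\ln\int_K\exp(v^{\mathrm T}x)\,dx$. It satisfies

$$\nabla\Phi(y(v))=v,\qquad \nabla^2\Phi(y(v))=\Sigma(v)^{-1}.$$

Write $|h|_y=(h^{\mathrm T}\nabla^2\Phi(y)h)^{1/2}$, and $|\cdot|_y^*$ for the dual norm.

By Bubeck and Eldan [4] and Chewi [6], $\Phi$ is a self-concordant barrier with parameter $n$. We use the following consequences [21, Sections 4.1–4.2], in which $x,y$ are interior to $K$ and $\rho=|x-y|_y$. The ellipsoid $\{x:|x-y|_y<1\}$ lies in the interior of $K$, and on it

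$$(1-\rho)^2\nabla^2\Phi(y)\preceq\nabla^2\Phi(x)\preceq(1-\rho)^{-2}\nabla^2\Phi(y). \tag{2.1}$$

For $\rho\le\frac12$, the quadratic expansion of $\Phi$ at $y$ thus has error $O(\rho^3)$, and the linear expansion of $\nabla\Phi$ has error $O(\rho^2)$ in the dual norm. For every $\rho$,

$$\Phi(x)\ge\Phi(y)+\nabla\Phi(y)^{\mathrm T}(x-y)+\rho-\ln(1+\rho), \tag{2.2}$$

$$(\nabla\Phi(x)-\nabla\Phi(y))^{\mathrm T}(x-y)\ge\rho^2/(1+\rho). \tag{2.3}$$

Finally $|\nabla\Phi(y)|_y^*\le\sqrt n$, and for all $x\in K$,

$$\nabla\Phi(y)^{\mathrm T}(x-y)\le n;\qquad \nabla\Phi(y)^{\mathrm T}(x-y)\ge0\ \text{ implies }\ |x-y|_y\le3n. \tag{2.4}$$

The *target* of a finite convex function $\Psi$ is the minimizer of $\Psi+\Phi$.

**Lemma 2.1 (Stability).** *Let $z$ be the target of $\Psi$.*

(a) *If $(\Psi+\Phi)(x)\le(\Psi+\Phi)(z)+\zeta$ with $\zeta\le1$, then $|x-z|_z=O(\sqrt\zeta)$.*

(b) *If $|t-1|\sqrt n\le\frac12$, the target $z'$ of $t\Psi$ satisfies $|z'-z|_z\le2|t-1|\sqrt n$.*

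**Proof.** The vector $-\nabla\Phi(z)$ is a subgradient of $\Psi$ at $z$, so (2.2) gives (a). Monotonicity of subgradients gives $(\nabla\Phi(z')-t\nabla\Phi(z))^{\mathrm T}(z'-z)\le0$. With $\rho=|z'-z|_z$, (2.3) yields $\rho^2/(1+\rho)\le|t-1|\sqrt n\,\rho$, and (b) follows.

**Lemma 2.2 (Testing).** *Let $D$ be convex on $\mathbb R^n$, and suppose $D(x)>\tau$ at some $x$ with $|x-y(v)|_{y(v)}\le\frac1{10}$. Then $\mu_v\{D>\tau\}\ge\frac14$.*

**Proof.** A subgradient at $x$ shows that $D>\tau$ on a closed halfspace containing $x$. A real log-concave variable of variance 1 is at least its mean with probability at least $1/e$, and has density at most 1 [18, Section 5]. Applied to the marginal of $\mu_v$ normal to the halfspace, this gives it measure at least $1/e-1/10$.

For an ellipsoid $E$, let $tE$ be its dilation about its center and $|\cdot|_E$ the norm whose unit ball is a translate of $E$. We need three standard subroutines.

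(S) Given membership tests for $K$ and an ellipsoid with $E\subseteq K\subseteq tE$, one can sample within total variation distance $\zeta$ of $\mu_v$. The number of tests is polynomial in $n$, $\ln t$, $1/\zeta$ and $\ln(2+\omega)$, where $\omega$ is the range of $v^{\mathrm T}x$ on $K$ [12, 17].

(M) A convex function of range $\omega$ on a given ellipsoid can be minimized there within $\zeta$, using a number of values and subgradients polynomial in $n$ and $\ln(2+\omega/\zeta)$ [20].

(R) Let $\Omega$ be a convex subset of the unit ball containing some ball of radius $\zeta$. With $\operatorname{poly}(n,\ln(2/\zeta))$ separation queries one can find an ellipsoid with $E\subseteq\Omega\subseteq2n^{3/2}E$ [10, Section 4.6].

## 3. The algorithm: geometry

Fix a sufficiently small absolute constant $r>0$, and put $\kappa=14n^{5/2}/r$. The constants in expressions such as $O(r^3)$ will not depend on $r$.

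The algorithm has *major cycles*, each made up of *minor cycles*. A major cycle starts with an ellipsoid $E$, with center $c$, and a number $G$ such that

$$E\subseteq Y,\qquad F\le F^*+G\ \text{ on }E,\qquad y^*\in\kappa E. \tag{3.1}$$

It ends with the same relations for a new ellipsoid and $G/2$.

One round at $c$ splits every $f_i$ into its tangent and a nonnegative convex *remainder*. The tangents are summed exactly. We then draw a sample of the summands, and let $K$ be the region where the average sampled remainder is moderate. This region contains $y^*$. At each of its points few of the $k$ remainders are large, although which ones are large depends on the point.

The minor cycles follow a path of targets for the barrier of $K$. Each works in a small ellipsoid around the current point $y(v)$. By Lemma 2.2, a remainder which is large anywhere in that ellipsoid is likely to be large at a random point of $\mu_v$. A logarithmic number of rounds therefore finds all such remainders. Since the random points lie in $K$, only a few are found. We keep these exactly, replace the rest by a sample, and solve the resulting small problem.

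The summands discovered in this way enter only the objective. The barrier stays fixed during the major cycle, so discoveries do not move the path, and $O(\sqrt n\ln n)$ minor cycles traverse it.

## 4. The algorithm: algebra

The parameters $p$ and $s$, and the schedule used in Step 2, are given in the notes.

*Step 0.* Let $E$ be the ball of radius $1/n$ about the origin, and set $G=2$.

*Step 1.* (a) If $G\le\varepsilon$, return the center $c$ of $E$.

(b) Make a round at $c$, obtaining tangents $\ell_i\le f_i$. Set $\ell=k^{-1}\sum_i\ell_i$ and $D_i=f_i-\ell_i$.

(c) Draw a list $S$ of $s$ independent uniform indices. Set

$$B=(2n+1)\kappa G/p,\qquad \tau=4k^{1/3}B,\qquad \bar\theta=12n/G,$$

$$K=\Big\{y\in Y\cap\kappa E:\ \frac1s\sum_{i\in S}D_i(y)\le B\Big\},\qquad v=0.$$

*Step 2.* For each function $\Psi=\theta F+w$ of the schedule, perform this minor cycle.

(a) Sample from $\mu_v$ to obtain an empirical mean $\hat y$ and covariance $\hat\Sigma$. Put $\|h\|^2=h^{\mathrm T}\hat\Sigma^{-1}h$ and $U=\{x:\|x-\hat y\|\le4r\}$.

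(b) Make rounds at $\lceil4\ln(k/p)\rceil$ fresh points drawn from $\mu_v$. Let $H$ be the set of indices for which $D_i>\tau$ at one or more of these points.

(c) Draw a fresh list $S'$ of $s$ independent uniform indices, and set

$$\hat F=\ell+\frac1k\sum_{i\in H}D_i+\frac1s\sum_{i\in S',\ i\notin H}D_i.$$

(d) Find $x^+$ minimizing over $U$, to within $r^3$, the convex function

$$\theta\hat F(x)+w(x)+v^{\mathrm T}x+\tfrac12\|x-\hat y\|^2. \tag{4.1}$$

Replace $v$ by $v^+=v+\hat\Sigma^{-1}(x^+-\hat y)$.

*Step 3.* Using the data of the last minor cycle, set

$$\Omega=\{x\in U:\hat F(x)\le\hat F(x^+)+3n/\bar\theta\}.$$

Replace $E$ by an ellipsoid $E^+$ with $E^+\subseteq\Omega\subseteq2n^{3/2}E^+$, replace $G$ by $G/2$, and go to Step 1.

**Notes.** 1. The schedule has three parts. In each, $t$ moves geometrically between the stated endpoints, in as few steps as possible with ratios in $[1-r^2/\sqrt n,\,1+r^2/\sqrt n]$.

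(i) $\Psi(y)=t|y-c|_E$, with $t$ rising from $r^3/\kappa$ to $n^{3/2}$. Let $v^0$ be the vector $v$ at the end of this part.

(ii) $\Psi(y)=t\,[\,r^3F(y)/G-(v^0)^{\mathrm T}(y-c)\,]$, with $t$ falling from 1 to $t_1=r^3/(4n^{3/2}\kappa)$.

(iii) $\Psi=tF$, with $t$ rising from $t_1r^3/G$ to $\bar\theta$.

Always $0\le\theta\le\bar\theta$, and $w$ is an explicitly known convex function. The first two parts bring us onto the path of the third, however steep $F$ may be on $K$.

2. A major cycle has at most $J_0=O(\sqrt n\ln n)$ minor cycles. There are at most $J=O(J_0L)$ in all. We take $p=1/(100J)$.

3. For a sufficiently large absolute constant $C$, we take $s=\lceil k^{2/3}(nL/p)^C\rceil$ and use $\lceil(n/p)^C\rceil$ points in Step 2(a).

## 5. Accuracy

Assume for now that the samples from $\mu_v$ are exact, and that (3.1) holds at the start of the major cycle. Each $D_i$ is nonnegative, convex and 2-Lipschitz.

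**Lemma 5.1 (The region).** *Except with probability $2p$, $K$ contains $y^*$ and $n^{-1/2}E$, and at every $y\in K$ at most $k^{2/3}$ indices have $D_i(y)>\tau$.*

**Proof.** On $E$ we have $\ell\le F^*+G\le\ell(c)+G$. By symmetry, $|\ell(y)-\ell(c)|\le G|y-c|_E$ for all $y$. Since $\ell(c)\ge F^*$, the average remainder $F-\ell$ is at most $2G$ on $E$ and at most $\kappa G$ at $y^*$. By Markov's inequality, except with probability $p$, $K$ contains $y^*$ and the $2n$ endpoints of the axes of $E$. The hull of those endpoints contains $n^{-1/2}E$.

Take a $\tau/8$-net of $Y$ with $\exp(O(nL))$ points. By Hoeffding's inequality, except with probability $p$, at every net point $y'$ the fraction of all indices with $D_i(y')>3\tau/4$ exceeds the fraction in $S$ by at most $k^{-1/3}/2$. For $y\in K$ and its nearest net point $y'$,

$$D_i(y)>\tau\ \Longrightarrow\ D_i(y')>3\tau/4\ \Longrightarrow\ D_i(y)>\tau/2.$$

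The last inequality holds for a fraction at most $2B/\tau=k^{-1/3}/2$ of $S$. This proves the lemma.

**Lemma 5.2 (A minor cycle).** *Let $z$ be the target of $\Psi$, and suppose $|y(v)-z|_z\le r$. Except with probability $3p$:*

(a) *$U\subseteq K$, $\|z-\hat y\|\le2r$, and $|\hat F-F|\le r^3/\bar\theta$ on $U$;*

(b) *$x^+$ minimizes $\Psi+\Phi$ to within $O(r^3)$;*

(c) *$|x^+-z|_z$, $|v^+-\nabla\Phi(z)|_z^*$ and $|y(v^+)-z|_z$ are all $O(r^{3/2})$.*

**Proof.** Write $y=y(v)$ and $\Sigma=\Sigma(v)$. Standardized log-concave variables have bounded fourth moments [18]. Chebyshev's inequality therefore gives, except with probability $p$,

$$|\hat y-y|_y\le r^2,\qquad (1-r)\Sigma\preceq\hat\Sigma\preceq(1+r)\Sigma. \tag{5.1}$$

By (2.1) it follows that $\|z-\hat y\|\le2r$ and $U\subseteq\{x:|x-y|_y\le5r\}\subseteq K$.

By Lemma 2.2, an index whose remainder exceeds $\tau$ somewhere on $U$ escapes $H$ with probability at most $(3/4)^{4\ln(k/p)}\le p/k$. So, except with probability $p$, we have $0\le D_i\le\tau$ on $U$ for all $i\notin H$.

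At each $x\in U$, the random number $\hat F(x)$ has mean $F(x)$. By Hoeffding's inequality it deviates by more than $r^3/(2\bar\theta)$ with probability at most $2\exp(-sr^6/(2\tau^2\bar\theta^2))$. Here $\tau\bar\theta=48n(2n+1)\kappa k^{1/3}/p$. The function $\hat F-F$ is 4-Lipschitz, and $U$ has an $r^3/(8\bar\theta)$-net of $\exp(O(nL+n\ln n))$ points. A union bound proves (a), with a further exceptional probability $p$.

By (a), (5.1) and the quadratic expansion of $\Phi$ at $y$, the function (4.1) differs on $U$ from $\Psi+\Phi$ by a constant plus $O(r^3)$. Since $z\in U$, this proves (b). Lemma 2.1(a) then bounds $|x^+-z|_z$. In the dual norm,

$$v^+=v+\Sigma^{-1}(x^+-y)+O(r^2)=\nabla\Phi(x^+)+O(r^2)=\nabla\Phi(z)+O(r^{3/2}).$$

The bound on $y(v^+)$ follows from (2.3).

**Lemma 5.3 (The schedule).** *As long as no exceptional event has occurred, every minor cycle satisfies the hypothesis of Lemma 5.2.*

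**Proof.** By Lemma 5.2(c), (2.1) and the smallness of $r$, it suffices to show that $y(0)$ is within $O(r^{3/2})$ of the first target and that consecutive targets are equally close, in their local norms. Within each part of the schedule this is Lemma 2.1(b).

The point $y(0)$ is the target of the zero function, and the first function of (i) lies between 0 and $r^3$ on $K$. So Lemma 2.1(a) applies at the start.

If $|h|_E\le n^{-1/2}$, then $c\pm h\in K$. Applying (2.4) to both points gives

$$|\nabla\Phi(c)^{\mathrm T}h|\le n,\qquad |h|_c\le3n. \tag{5.2}$$

The first inequality shows that the last target of (i) is exactly $c$. Hence $y(v^0)$ is within $O(r^{3/2})$ of $c$, and $c$ minimizes $\Phi(y)-(v^0)^{\mathrm T}y$ to within $O(r^3)$. It also minimizes $r^3F/G$ on $K$ to within $r^3$. By Lemma 2.1(a), the first target of (ii) is within $O(r^{3/2})$ of $c$.

Finally, $|v^0-\nabla\Phi(c)|_c^*\le1$ and (5.2) give $|(v^0)^{\mathrm T}(y-c)|\le4n^{3/2}\kappa$ on $K$. The last function of (ii) and the first of (iii) thus differ by at most $r^3$ on $K$, and Lemma 2.1(a) applies again.

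**Lemma 5.4 (A major cycle).** *If no exceptional event occurs, Step 3 restores (3.1).*

**Proof.** Let $z$ be the last target. As $-\nabla\Phi(z)/\bar\theta$ is a subgradient of $F$ at $z$,

$$0\le\bar\theta\,(F(z)-F^*)\le\nabla\Phi(z)^{\mathrm T}(y^*-z).$$

By (2.4), $F(z)\le F^*+n/\bar\theta$ and $|y^*-z|_z\le3n$. Also $\Phi(z)-\Phi(x^+)\le\sqrt n\,|x^+-z|_z$, so Lemma 5.2 gives $F^*\le F(x^+)\le F^*+2n/\bar\theta$. Using $|\hat F-F|\le r^3/\bar\theta$, we obtain

$$\{x\in U:F(x)\le F^*+2n/\bar\theta\}\subseteq\Omega\subseteq\{x\in Y:F(x)\le F^*+6n/\bar\theta\}. \tag{5.3}$$

Since $6n/\bar\theta=G/2$, the first two relations of (3.1) hold for $E^+$.

By (5.3) and convexity, $\Omega$ contains both $z$ and $z+(r/3n)(y^*-z)$. Both points lie in $2n^{3/2}E^+$. The distance of $y^*$ from the center of $E^+$, in the norm of $E^+$, is therefore at most $2n^{3/2}+(3n/r)\,4n^{3/2}\le\kappa$.

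## 6. Counting the calls

Step 0 satisfies (3.1), and the exceptional events have total probability at most $5Jp=0.05$. In their absence the returned point is $\varepsilon$-optimal. The samples produced by (S) can be coupled with exact ones so that all agree except with probability $0.01$. We stop any run which exceeds the bounds below.

There are $O(J\ln(k/p))$ rounds, as Theorem 1.1 asserts.

For the subroutines we need only crude bounds on sizes. At $v=0$, (2.4) shows that the unit ball of the local norm contains a translate of $E/(3n^{3/2})$. A minor cycle changes that norm by a factor of at most 2, and changes $v$ by at most 1 in its dual. Hence the range of $v^{\mathrm T}x$ on $K$ is at most $2^{O(J_0)}$, and the least semiaxis of $U$ is at least $2^{-O(J_0)}$ times that of $E$.

By (5.3), $\Omega$ contains all $x$ with $\|x-z\|\le2r$ and $|x-z|\le G/12$. By induction, all radii entering the subroutines are at least $2^{-O(J)}$ and all ranges at most $2^{O(J)}$. So (S), (M) and (R) make $\operatorname{poly}(n,L,\ln k)$ queries altogether.

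A membership test for $K$ costs $s$ calls. A value and subgradient of $\hat F$ cost at most $s+|H|$ calls, and Lemma 5.1 gives $|H|\le k^{2/3}\lceil4\ln(k/p)\rceil$. The calls outside rounds thus number $k^{2/3}\operatorname{poly}(n,L,\ln k)$. This is at most $k^{5/6}\Pi\le k+\Pi^6$ for some polynomial $\Pi$ in $n$ and $L$, which completes the proof of Theorem 1.1.

## 7. A chain of inequalities

For the lower bound we hide the links of a chain in randomly chosen summands, so that each link can be seen only after the preceding one is known. Such chains are familiar from [19, 25] and from pointer chasing [22]. The difficulty is to fit nearly $\sqrt n$ links into $\mathbb R^n$ without letting errors grow exponentially along them. We do this by arranging the links in a tree.

Let $q$ be prime, let $h\ge1$ and $a\ge2$ be integers, and put $\Delta=a(h+1)$, $\delta=\Delta/q^2$. Assume

$$6(2\Delta)^{h+2}\le q,\qquad q^{2h+5}\le n. \tag{7.1}$$

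Take the complete tree of height $h$ in which the children of a node are labeled by the elements of $\mathbb F_q$. Number its nodes $1,\ldots,N$ in depth-first order, each node being followed immediately by its descendants. Then $q^h<N\le2q^h$.

A *key* is an element of $\mathbb F_q^a$. A *state* $\omega$ at a node is a list of keys, one for each node on the path from the root to it. We read the concatenated list as the coefficients of a polynomial of degree less than $\Delta$, also called $\omega$. Distinct states at one node give distinct polynomials.

Each state has a *cell* $u(\omega)$. All states at the root have the same cell. A state at child $b$ which extends $\omega$ has the cell $(u(\omega),b,\omega(b))$. Thus a cell determines its node, and the cell of a state does not depend on its last key. There are at most $2q^{2h}$ cells.

Give each cell $u$ a scalar coordinate $m_u$ and a vector of coordinates $x_u$ indexed by $\mathbb F_{q^2}\times\mathbb F_{q^2}$. By (7.1) these fit into a vector $y\in\mathbb R^n$. Following Kautz and Singleton [13], let $e_\omega$ have entries $1/q$ on the graph of $\omega$ over $\mathbb F_{q^2}$ and zero elsewhere. These are unit vectors, and those of distinct states at one node have inner product in $[0,\delta]$. Define the linear functions

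$$\sigma_\omega=e_\omega^{\mathrm T}x_{u(\omega)},\qquad \varphi_\omega=m_{u(\omega)}-\sigma_\omega,\qquad \lambda_\omega=\sigma_\omega-2\delta\varphi_\omega.$$

Give the root the key zero, and every other node an independent uniform key. This determines a *true state* $\omega_t$ at each node $t$. We write $\sigma_t,\varphi_t,\lambda_t$ for its functions.

The *public inequalities*, which do not depend on the random keys, are

$$\sigma_\omega\ge0,\quad\varphi_\omega\ge0\qquad\text{for all }\omega, \tag{7.2}$$

$$\sum_{b\in\mathbb F_q}m_{(u(\omega),b,\omega(b))}\le q\sigma_\omega+2\Delta\varphi_\omega\qquad\text{for all }\omega\text{ at internal nodes}, \tag{7.3}$$

$$\sum_{\omega\in W}\lambda_\omega\le0\qquad\text{for every set }W\text{ of }q^2\text{ states with a common cell}, \tag{7.4}$$

$$\sigma_1\ge1,\qquad m_{u(\omega_1)}\le1,\qquad |y|_\infty\le1. \tag{7.5}$$

The *secret inequalities* are

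$$\sigma_{t+1}\ge\lambda_t,\qquad t=1,\ldots,N-1. \tag{7.6}$$

**Lemma 7.1 (Feasibility).** *Let $\bar y$ have $(m_u,x_u)=(1,e_{\omega_t})$ in the cell of each true state $\omega_t$, and be zero elsewhere. Then $\bar y$ satisfies (7.2)–(7.6).*

**Proof.** Call the cells of the true states occupied. There are three kinds of state.

A true state has $\sigma=\lambda=1$ and $\varphi=0$, and both sides of (7.3) equal $q$.

A state in an unoccupied cell has $\sigma=\varphi=\lambda=0$. The cells below it are also unoccupied, so both sides of (7.3) vanish.

Any other state has $0\le\sigma\le\delta$, $\varphi\ge1-\delta$ and $\lambda\le-\delta/2$. Its polynomial agrees with the true one at fewer than $\Delta$ points, so the left side of (7.3) is below $\Delta\le2\Delta\varphi$.

Inequality (7.4) follows from $(q^2-1)\delta/2\ge1$. The others are immediate.

**Lemma 7.2 (Propagation).** *If $y$ violates none of (7.2)–(7.6) by more than $\zeta$, then $\lambda_N(y)\ge1-3N\zeta$.*

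**Proof.** Put $\psi_t=\varphi_t+\zeta\ge0$, and call $2\delta\psi_t+\zeta$ the *loss* at $t$. Let $l_t$ be the sum of the losses in the subtree rooted at $t$, and let $l=l_1$. By (7.6), $\sigma_t-\sigma_{t+1}$ is at most the loss at $t$. The depth-first numbering therefore gives $\sigma_t-\sigma_{t'}\le l_t$ for each child $t'$ of $t$. From (7.3) and $\zeta\le l_t$,

$$\sum_{t'\text{ child of }t}\psi_{t'}\le2\Delta\psi_t+ql_t+(q+1)\zeta\le2\Delta\psi_t+3ql_t.$$

Let $Z_j$ be the sum of $\psi_t$ over the nodes of depth $j$. Their subtrees are disjoint, so $Z_{j+1}\le2\Delta Z_j+3ql$. By (7.5), $Z_0\le3\zeta\le3ql$. Hence $Z_j\le6ql(2\Delta)^j$, and

$$l=2\delta\sum_{j=0}^hZ_j+N\zeta\le6q\delta(2\Delta)^{h+1}\,l+N\zeta\le l/2+N\zeta$$

by (7.1). Thus $l\le2N\zeta$, and $\lambda_N\ge\sigma_1-l\ge1-3N\zeta$.

Let $V(y)\ge0$ be the largest violation of a public inequality at $y$, or zero if there is none. Say that $y$ *betrays* node $t$ if $\lambda_t(y)>V(y)$.

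**Lemma 7.3 (Concealment).** *For fixed $y$ and $t\ge2$, and given all keys except that of $t$, the probability that $y$ betrays $t$ is at most $q^{2-a}$.*

**Proof.** The $q^a$ possible states $\omega_t$ share a cell. If $q^2$ of them had $\lambda_\omega(y)>V(y)$, then (7.4) would be violated by more than $V(y)$.

## 8. The lower bound

We build functions on $\mathbb R^n$ and then polytopes in $\mathbb R^{n+1}$. The shift of dimension does not affect Theorem 1.2. Put $\xi=1/(12N)$ and $\Lambda=100kn$.

*One level.* Choose independent uniform indices $i_1,\ldots,i_{N-1}\in\{1,\ldots,k\}$, and set

$$b_i(y)=\operatorname{Max}\Big\{2V(y),\ \operatorname*{Max}_{t:\,i_t=i}\big(\lambda_t(y)-\sigma_{t+1}(y)-\xi\big)\Big\}.$$

These functions are polyhedral, nonnegative and $n$-Lipschitz, with $b_i(\bar y)=0$ and $b_i(0)=2$. They have two further properties.

(A) If $y$ does not betray $t$, the term numbered $t$ is strictly below $2V(y)$, since $-\sigma_{t+1}\le V$. It has no effect near $y$.

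(B) If $\sum_ib_i(y)\le\xi$, then $y$ betrays $N$. Indeed, Lemma 7.2 with $\zeta=2\xi$ gives $\lambda_N(y)\ge\frac12>V(y)$.

*Nesting.* To obtain the factor $L$ we use the classical device of planting a smaller problem near the minimizer of a larger one (compare [20]).

Let $Q\ge0$ be a maximum of finitely many tangents of $|y|^2$ at points of the ball $|y|\le3\sqrt n$, chosen so that $Q(y)\ge|y|^2-\Lambda^{-4}/8$ on that ball. The functions $A_i=b_i+\Lambda^{-2}Q$ are $(n+1)$-Lipschitz. By a fixed rule choose a minimizer $y^0$ of $\sum_iA_i$, and tangents $\ell_i$ to $A_i$ at $y^0$ whose slopes sum to zero.

Comparison with $\bar y$ gives $\sum_ib_i(y^0)\le kn\Lambda^{-2}$. Hence $|y^0|_\infty\le2$. Also $2kn\Lambda^{-2}\le\xi$, so by (B) every point within $\Lambda^{-2}$ of $y^0$ betrays $N$.

If $|y-y^0|=\Lambda^{-2}$, then

$$A_i(y)-\ell_i(y)\ge A_i(y)+A_i(y^0)-2A_i\big(\tfrac{y+y^0}2\big)\ge\Lambda^{-6}/4.$$

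By convexity,

$$A_i(y)-\ell_i(y)\ge\Lambda^{-4}|y-y^0|/4\qquad\text{when }|y-y^0|\ge\Lambda^{-2}. \tag{8.1}$$

Call a family of $k$ functions *admissible* if they are convex, polyhedral, nonnegative, $\Lambda$-Lipschitz and at most 2 at the origin, and their sum has a minimizer with $|y|_\infty\le3$. Given an admissible family $(f_i')$, define

$$f_i(y)=\operatorname{Max}\big\{A_i(y),\ \ell_i(y)+\Lambda^{-7}+\Lambda^{-15}f_i'(\Lambda^9(y-y^0))\big\}. \tag{8.2}$$

For $|y-y^0|\ge\Lambda^{-2}$, the second term exceeds $\ell_i(y)$ by at most $3\Lambda^{-5}|y-y^0|$. By (8.1) it is then strictly below the first. Consequently:

(C) If $y$ does not betray $N$, then $f_i=A_i$ near $y$.

Let $y'$ minimize $\sum_if_i'$, with $|y'|_\infty\le3$. At $y^0+\Lambda^{-9}y'$ we have $A_i-\ell_i\le6(n+1)\sqrt n\,\Lambda^{-9}\le\Lambda^{-7}$, so the second term attains the maximum there for every $i$. Since $\sum_i\ell_i$ is constant, this point minimizes $\sum_if_i$, and

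$$\operatorname{Min}\sum_if_i=\sum_iA_i(y^0)+k\Lambda^{-7}+\Lambda^{-15}\operatorname{Min}\sum_if_i'. \tag{8.3}$$

The origin does not betray $N$, so $f_i(0)=2$. The new family is therefore admissible.

Start with all $k$ functions equal to a uniform random bit $\chi$. Apply (8.2) $\nu\ge1$ times, with independent keys and indices at each level. By (8.3), the average of the resulting functions has a minimum $F^*\in[0,2]$ which equals $\Lambda^{-15\nu}\chi$ plus a number not depending on $\chi$.

*The polytopes.* Represent each $f_i$ as a maximum of affine functions $\alpha^{\mathrm T}y+\beta$, and retain those active somewhere in $|y|_\infty\le8$. They satisfy $|\alpha|\le\Lambda$ and $|\beta|\le8\Lambda\sqrt n$. Let $\tilde f_i(y,y_0)$ be the maximum of the retained forms $\alpha^{\mathrm T}y+\beta y_0$ and of the *wall* $\Lambda^3(|y|_\infty-4y_0)$.

At a nonzero point with $y_0\le|y|_\infty/6$, the wall is at least $\frac13\Lambda^3\operatorname{Max}\{|y|_\infty,|y_0|\}$. It strictly exceeds $3y_0$ and all the retained forms. Where $y_0>|y|_\infty/6$, the function $\tilde f_i$ is the maximum of the wall and $y_0f_i(y/y_0)$.

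It follows that the minimum over the unit ball of

$$\frac1k\sum_i\tilde f_i(\Lambda^{8\nu+1}y,y_0)-3y_0$$

is at least $F^*-3$. Evaluation in the direction $(\Lambda^{-8\nu-1}y^*,1)$, with $y^*$ a minimizer satisfying $|y^*|_\infty\le3$, shows that it is at most $F^*-3+14n\Lambda^{-16\nu-2}$.

Let $P^i$ consist of the coefficient vectors of the linear pieces of $\tilde f_i(\Lambda^{8\nu+1}y,y_0)-3y_0$, multiplied by $-\Lambda^{-8\nu-5}$. These points lie in the unit ball. By Section 2, the values of $|\operatorname{Nr}P|$ for $\chi=0$ and $\chi=1$ differ by at least

$$\tfrac12\Lambda^{-23\nu-5}>2\Lambda^{-30\nu}. \tag{8.4}$$

Let a call with a nonzero vector return the lexicographically first minimizer, and let a call with zero return a fixed point belonging to the wall. Every answer then either concerns the wall alone or is determined by one $f_i$ in an arbitrarily small neighborhood of one known point.

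*Parameters.* Given $\eta$, choose $h$ with $h/(2h+5)>\frac12-\frac\eta2$. Choose a prime $q$ between $\frac12n^{1/(2h+5)}$ and $n^{1/(2h+5)}$, and set

$$\nu=\lfloor L/(30\ln\Lambda)\rfloor\ge1,\qquad a=\lceil\ln(k\nu n)\rceil,\qquad M=\nu(N-1).$$

Take $0<c<\operatorname{Min}\{\eta/4,\ 1/((2h+5)(h+3))\}$. Since $kL\le\exp(n^c)$, both $a$ and $\ln\Lambda$ are $O(n^c)$. For large $n$, therefore, (7.1) holds and

$$kM/16\ge k\,n^{1/2-\eta}L.$$

*The search.* By averaging, it suffices to show that a deterministic algorithm making at most $kM/16$ calls succeeds on our random instance with probability below $\frac23$.

We compare its run with a simulated one. The simulation keeps a current level and a current link $t<N$, beginning with link 1 of the outermost level. It has disclosed all data of the earlier levels. At the current level it has disclosed the keys of nodes $1,\ldots,t$ and the indices $i_1,\ldots,i_{t-1}$.

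When summand $i$ is called, the simulation checks whether $i=i_t$. If so, it discloses $i_t$ and the next key, and advances to the next link, passing to the next level after link $N-1$. It repeats this check until it fails or all $M$ links have been passed. In the latter case the simulation ends. Otherwise it answers as though the current level consisted of $A_i$ with only its disclosed terms, and there were no deeper levels.

By (A) and (C), this answer is correct unless the point called, in the coordinates of the current level, betrays a node beyond $t$. The keys of those nodes have not been consulted. By Lemma 7.3, the probability that this ever happens is at most

$$k\nu N\cdot N\cdot q^{2-a}\le1/20.$$

While a link remains current, the sequence of summands checked does not depend on its index $i_t$. Given the past, that index is uniform. So with conditional probability at least $\frac12$ the link survives its first $\lfloor k/2\rfloor$ checks. Passing it then takes at least $k/4$ calls not shared with earlier links.

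To pass all $M$ links within $kM/16$ calls, at most $M/4$ of them can survive in this way. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-M/8)\le1/20$.

Thus, with probability at least $0.9$ over the keys and indices, the real run equals the simulated run for both values of $\chi$. Since $\varepsilon\le\Lambda^{-30\nu}$, (8.4) shows that its output is correct for at most one of them. The probability of success is at most $0.45+0.1<\frac23$, and Theorem 1.2 is proved.

## 9. Variants and extensions

For the nearest point in the convex hull of a *union* $P^1\cup\cdots\cup P^k$, the dual objective is $\operatorname{Max}_if_i$. On the unit ball,

$$\operatorname*{Max}_if_i(y)=\operatorname*{Min}_{|t|\le1}\ \sum_i\big(t/k+\operatorname{Max}\{f_i(y)-t,0\}\big).$$

After rescaling, Theorem 1.1 applies in dimension $n+1$, with $L+\ln k$ in place of $L$.

The theorem also applies to a sum of $k$ integer-valued submodular functions on a common set of $n$ elements, each bounded in absolute value by $R$. A subgradient of a Lovász extension costs $O(n)$ evaluations. A point of the cube at which the summed extension has error below 1 has an exact minimizer among its level sets [10, Chapter 10]. Apart from the other logarithmic factors of Theorem 1.1, the sum can thus be minimized with $kn^{3/2}\ln(knR)$ evaluations of individual summands, plus a number polynomial in $n$ and $\ln(knR)$. Cutting planes applied to the whole sum [15] give the corresponding bound with $kn^2$.

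The additive polynomial in Theorem 1.1 has high degree, and we make no claim for the method in practice. We do not know how large $k$ must be before the cost per summand falls from order $nL$ to order $\sqrt n\,L$, nor whether the factor $n^{-\eta}$ in Theorem 1.2 can be removed. We have also not shown that barycentric weights for the nearest point can be recovered within the same number of calls.
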